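\documentclass[12pt,reqno]{amsart}

\usepackage{amssymb, amsmath, amsfonts, latexsym}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}[section]
\newtheorem{rmk}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}

\title[Best Gumbel rate for chiral matrices]{\bf The best possible $W_1$ and Berry--Esseen rates to Gumbel for the spectral radius of chiral Gaussian matrices with separable covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Build a chiral Dirac matrix from two independent $(n+v)\times n$ complex Gaussian matrices that share deterministic positive definite row and column covariances $A$ and $B$. Let $d$ be the $W_1$ or Kolmogorov distance between its squared spectral radius and the Gumbel law, minimized over all affine normalizations. For identity covariances and one particular normalization, Ma and Wang found the rate $(\log\log s_n)^2/\log s_n$, where $s_n=n(n+v)/(2n+v)$. We prove that $d\to0$ if and only if an explicit effective size $s=s(A,B)\le s_n$ tends to infinity, and that in this case
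$$\frac{64(3-\sqrt3)\,\kappa_3-o(1)}{(\log s)^5}\le d\le\frac{\kappa_2+o(1)}{2\log s}.$$
Here $\kappa_2,\kappa_3>0$ are constants of best polynomial approximation. Both bounds are sharp. Identity covariances attain the upper one, and rescaling just three rows attains the lower one. The intermediate exponents $2$, $3$ and $4$ also occur.
\end{abstract}

{\bf AMS Classification Subjects 2020:} 60G70, 60B20, 60B10.

\section{Introduction}

Take integers $n\ge1$ and $v=v(n)\ge0$, and two independent $(n+v)\times n$ matrices $G_1,G_2$ whose entries are i.i.d.\ standard complex Gaussians. Given deterministic positive definite matrices $A$ and $B$ of orders $n+v$ and $n$, put
$$\Phi=\frac{A^{1/2}G_1B^{1/2}}{\sqrt n},\qquad \Psi=\frac{A^{1/2}G_2B^{1/2}}{\sqrt n},\qquad
\mathcal D=\begin{pmatrix}0&\Phi\\ \Psi^*&0\end{pmatrix}.$$
The nonzero eigenvalues of $\mathcal D$ are $\pm\zeta_1,\dots,\pm\zeta_n$, where the $\zeta_k^2$ are the eigenvalues of $\Psi^*\Phi$. When $A$ and $B$ are identity matrices, this is Osborn's chiral ensemble \cite{Osborn} at maximal non-Hermiticity $\tau=0$. We study
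$$R_n=\frac{n\max_{1\le k\le n}|\zeta_k|^2}{\sqrt{\tr A^2\,\tr B^2}}.$$

The Gumbel law $\Lambda(y)=e^{-e^{-y}}$ describes the spectral radius of Ginibre matrices \cite{Rider}, of radial Coulomb gases \cite{CP} and of complex i.i.d.\ matrices \cite{CEX}. For the chiral ensemble with identity covariances, Chang, Jiang and Qi \cite{CJQ} obtained this limit for arbitrary $v$. Their normalization is
$$X_n=2\sqrt{s_n\log s_n}\,(R_n-1)-\log s_n+\log(\sqrt{2\pi}\log s_n),\qquad s_n=\frac{n(n+v)}{2n+v}.$$
Ma and Wang \cite{MW} showed that the distribution function $F_n$ of $X_n$ satisfies
$$\|F_n-\Lambda\|_1\sim\frac{(\log\log s_n)^2}{2\log s_n},\qquad \|F_n-\Lambda\|_\infty\sim\frac{(\log\log s_n)^2}{2e\log s_n}.$$
The first norm is the $W_1$ distance and the second is the Kolmogorov distance. In their Remark 1.1 they attribute the power of $\log\log s_n$ to the centering, and suggest that the factor $1/\log s_n$ is universal.

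Related results support this. For specific normalizations, Ma and Meng found rates of the same type, an inverse logarithm times a power of $\log\log$, for the complex Ginibre ensemble \cite{MM1}, for Ginibre products in the Gumbel regime \cite{MM2} and for general radial Coulomb gases at $\beta=2$ \cite{MM3}. For maxima of i.i.d.\ normal variables, Hall \cite{Hall} proved that no affine normalization beats $1/\log n$.

We determine how far the rate of \cite{MW} can be improved when both the normalization and the covariances are free. For $p\in\{1,\infty\}$, define
$$d_p(A,B)=\inf_{a>0,\ b\in\mathbb R}\big\|\PP(R_n\le a\,\cdot+b)-\Lambda\big\|_{L^p(\mathbb R)}.$$
The relevant size of the ensemble is the number $s=s(A,B)$ given by
$$\frac1s=\frac{\tr A^4}{(\tr A^2)^2}+\frac{\tr B^4}{(\tr B^2)^2}.$$
By the Cauchy--Schwarz inequality $s\le s_n$, with equality for identity covariances. Our constants are expressed through
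$$\kappa_{k,p}=\min_{\deg q<k}\big\|\Lambda'(y)\,(y^k-q(y))\big\|_{L^p(\mathbb R)}>0,$$
where $q$ runs over real polynomials.

The first theorem holds for all covariances.

\begin{thm}\label{main}
Let $p\in\{1,\infty\}$, and let $v$, $A$, $B$ as above depend on $n$ in an arbitrary way. Then $d_p(A,B)\to0$ if and only if $s\to\infty$. In that case
$$\frac{64(3-\sqrt3)\,\kappa_{3,p}-o(1)}{(\log s)^5}\le d_p(A,B)\le\frac{\kappa_{2,p}+o(1)}{2\log s}.$$
\end{thm}

The second shows that both bounds are attained, as is every integer exponent between them.

\begin{thm}\label{main2}
Let $p\in\{1,\infty\}$, let $v=v(n)\ge0$ be arbitrary, and take $B=\Id$. Set $w=(n+v)n^{-1/2}\log n$ and $t_*=\sqrt3-1$. As $n\to\infty$, the following hold.
\begin{itemize}
\item[(1).] If $A=\Id$, then $(\log s_n)\,d_p\to\kappa_{2,p}/2$.
\item[(2).] If $A^2=\diag(w,1,\dots,1)$, then $(\log s_n)^2d_p\to2\kappa_{2,p}$.
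\item[(3).] If $A^2=\diag(w,w,1,\dots,1)$, then $(\log s_n)^3d_p\to16\kappa_{2,p}$.
\item[(4).] If $A^2=\diag(w,w,t_*w,1,\dots,1)$, then $(\log s_n)^4d_p\to96(3-\sqrt3)\kappa_{2,p}$.
\item[(5).] There are numbers $t_n=t_*-(18\sqrt3-30+o(1))/\log n$, depending on $p$ and $v$, such that $A^2=\diag(w,w,t_nw,1,\dots,1)$ gives
$$(\log s_n)^5d_p\to64(3-\sqrt3)\kappa_{3,p}.$$
\end{itemize}
In each case $\log s\sim\log s_n$.
\end{thm}

Together they give the exact limit of improvement within this family.

\begin{cor}\label{cor}
For $p\in\{1,\infty\}$ and any sequence $v=v(n)\ge0$,
$$\lim_{n\to\infty}(\log s_n)^5\inf_{A,B}d_p(A,B)=64(3-\sqrt3)\,\kappa_{3,p},$$
where the infimum is over all deterministic positive definite $A$ and $B$.
\end{cor}

\begin{rmk}
For the ensemble of \cite{MW}, Theorem \ref{main2}(1) confirms that $1/\log s_n$ is the optimal order, in analogy with \cite{Hall}. This order does not survive a change of covariance, and that ensemble is asymptotically the slowest one of a given effective size. We know of no earlier rate $(\log n)^{-k}$ with $k>1$ for these matrices, and of no earlier lower bound uniform in the covariance.

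The exponent $5$ arises as follows. The intensity of the outermost moduli factors as $\sqrt s\,f(x)H(x)$, and the Gumbel law corresponds to a purely exponential intensity. The factor $f$ is log-concave, while $\log H(x)=-\log x-x^{-2}+O(x^{-3})$ is convex. Two equal heavy rows make $f(x)$ close to a multiple of $(x-\mu)e^{-\lambda x}$, which cancels the term $-\log x$. A third row adjusts $\mu$ and removes the second derivative of $\log(fH)$ at the relevant point $x\asymp\log s$. The third derivative, of order $x^{-5}$, remains. The main part of the lower bound is to show that no other spectrum of $A$ and $B$, with any number of large eigenvalues, does better.
\end{rmk}

Section 2 reduces $d_p$ to finitely many derivatives of $\log(fH)$. Section 3 proves the convergence criterion and the upper bound in Theorem \ref{main}, and Section 4 proves the lower bound. Section 5 contains the proofs of Theorem \ref{main2} and Corollary \ref{cor}.

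We write $a\sim b$ if $a/b\to1$, and $a\asymp b$ if $a/b$ stays between two positive constants. The notation $a\lesssim b$ means $|a|\le Cb(\log s)^C$ for an absolute constant $C$. For a matrix, $\|\cdot\|_2$ is the Hilbert--Schmidt norm. The variables $E_1,E_2,\dots$ are i.i.d.\ exponential with mean one, and $L=\frac12\log s$.

\section{Preliminaries}

Put $\Sigma=A^2/\tr A^2$ and $\Sigma'=B^2/\tr B^2$. Both have trace one, and $\tr\Sigma^2+\tr\Sigma'^2=1/s$. Let $g_1,\dots,g_n$ be independent standard complex Gaussian vectors in $\mathbb C^{n+v}$. Let $Q_j$ be the squared distance from $\Sigma^{1/2}g_j$ to the span of $\Sigma^{1/2}g_1,\dots,\Sigma^{1/2}g_{j-1}$. The Gram--Schmidt procedure gives
\begin{equation}\label{chain}
Q_j=g_j^*\Sigma_{j-1}g_j,\qquad \Sigma_0=\Sigma,\qquad \Sigma_j=\Sigma_{j-1}-\frac{\Sigma_{j-1}g_jg_j^*\Sigma_{j-1}}{Q_j},
\end{equation}
and $0\le\Sigma_j\le\Sigma$. Define $Q_j'$ in the same way from $\Sigma'$ and independent vectors $g_j'\in\mathbb C^n$. Set $Y_j=Q_jQ_j'$.

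The first lemma replaces Kostlan's decomposition \cite{Kostlan}, although the $Y_j$ are in general dependent. It rests on the description of bi-unitarily invariant ensembles by Kieburg and K\"osters \cite{KK1,KK2}. We include the short proof.

\begin{lem}\label{qr}
$R_n^2$ has the same law as $\max_{1\le j\le n}Y_j$. Moreover, $\EE Y_j^j\le1$ for every $j$.
\end{lem}

\begin{proof}
$R_n$ is the spectral radius of $W_0=\Sigma'^{1/2}G_2^*\Sigma^{1/2}G_1$, whose law is invariant under right multiplication by unitary matrices. Let $U$ be an independent Haar unitary matrix. Then $W=UW_0$ has the law of $UW_0U^*$, so we may use the eigenvalues of $W$.

Write $\Sigma^{1/2}G_1=V\Gamma_1$, with $V^*V=\Id$ and $\Gamma_1$ upper triangular. The matrix $G=G_2^*V$ is standard Gaussian of order $n$ and is independent of $G_1$. Write $\Sigma'^{1/2}G=V'\Gamma_2$ in the same way. Then $W=UV'\Gamma_2\Gamma_1$, so the squared diagonal of the triangular factor of $W$ is $(Y_1,\dots,Y_n)$. Also, $W$ has a bi-unitarily invariant density $\varphi$.

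Integrating over strictly upper triangular $\Gamma$, set
$$h(|z_1|^2,\dots,|z_n|^2)=\int\varphi(\diag(z)+\Gamma)\,d\Gamma .$$
By left invariance, the integral does depend only on the moduli. We use the classical Jacobians of the Schur and QR decompositions (see \cite{Forrester}). The first says that the eigenvalues, in uniformly random order, have density proportional to $\prod_{j<k}|z_j-z_k|^2\,h$. In particular, $h$ is symmetric. The second says that $(Y_j)$ has density proportional to $\prod_jy_j^{n-j}\,h(y)$.

Averaging $\prod_{j<k}|z_j-z_k|^2$ over the arguments of the $z_j$ gives $\sum_\pi\prod_j|z_j|^{2(n-\pi(j))}$, a sum over permutations. Hence the squared moduli are distributed as a random permutation of $(Y_j)$.

Finally, the monomials $y_j^j\prod_iy_i^{n-i}$ and $y_1\cdots y_j\prod_iy_i^{n-i}$ differ by a permutation of the variables. So $\EE Y_j^j=\EE(Y_1\cdots Y_j)$. This is at most one, because the conditional mean of $Q_i$ given $g_1,\dots,g_{i-1}$ is $\tr\Sigma_{i-1}\le1$, and likewise for $Q_i'$.
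\end{proof}

Next we need uniform estimates for sums of exponential variables. The set
$$\mathcal S=\Big\{\delta=(\delta_i)_{i\ge1}:\ \delta_1\ge\delta_2\ge\dots\ge0,\ \sum_i\delta_i^2\le1\Big\}$$
is compact under coordinatewise convergence. For $\delta\in\mathcal S$ and an independent real standard normal variable $\mathcal N$, put
$$\gamma(\delta)=1-\sum_i\delta_i^2,\qquad Z_\delta=\sum_i\delta_i(E_i-1)+\sqrt{\gamma(\delta)}\,\mathcal N.$$
Then $Z_\delta$ has mean zero, variance one and a log-concave density $f_\delta$. These densities are P\'olya frequency functions in the sense of Schoenberg \cite{Schoenberg}. The moment generating function of $Z_\delta$ is
$$M_\delta(z)=e^{z^2/2}\prod_i\frac{e^{-\delta_iz-\delta_i^2z^2/2}}{1-\delta_iz}.$$
Since $\delta_i\le i^{-1/2}$, the right side is continuous in $\delta$ for each $z\notin[1,\infty)$. Thus the law of $Z_\delta$ is weakly continuous in $\delta$. We call $\delta$ \emph{finite} if $\gamma(\delta)=0$ and only finitely many $\delta_i$ are nonzero.

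\begin{lem}\label{compact}
The density $f_\delta$ is positive and smooth on $(-1,\infty)$. For each $k\ge0$, the function $f_\delta^{(k)}(y)$ is jointly continuous on $\mathcal S\times(-1,\infty)$.
\end{lem}

\begin{proof}
The support of $Z_\delta$ is $\mathbb R$ if $\gamma(\delta)>0$. Otherwise its interior is $(-\sum\delta_i,\infty)$, and $\sum\delta_i\ge1$. Log-concavity then gives positivity.

Let $\mathcal C$ consist of the two rays $\arg z=\pm\pi/3$, oriented upwards. Suppose that $\delta$ is finite, with at least two nonzero entries, and that $y>-1$. Then $M_\delta(z)e^{-zy}=O(|z|^{-2})$ between $\mathcal C$ and the imaginary axis, so Fourier inversion gives
\begin{equation}\label{contour}
f_\delta(y)=\frac1{2\pi i}\int_{\mathcal C}M_\delta(z)e^{-zy}\,dz .
\end{equation}
For any $\delta\in\mathcal S$ and $z=re^{\pm i\pi/3}$,
$$-2\log|M_\delta(z)|=\gamma(\delta)\frac{r^2}2+\sum_i\chi(r\delta_i),\qquad \chi(t)=t+\log(1-t+t^2).$$
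We have $\chi'(t)=(t+t^2)/(1-t+t^2)\ge\min(t,1)$. Therefore
$$\chi(r\delta_i)\ge\delta_i^2\int_0^r\min(t,1)\,dt\ge\delta_i^2\big(r-\tfrac12\big).$$
Also $r^2/2\ge r-\frac12$. Hence $|M_\delta(z)e^{-zy}|\le e^{1/4-r(1+y)/2}$ on $\mathcal C$.

By dominated convergence, the integral in \eqref{contour} and its $y$-derivatives are jointly continuous. The sequences for which we proved \eqref{contour} are dense in $\mathcal S$, so the formula holds for all $\delta$ by weak continuity.
\end{proof}

Let $\delta$ be finite, and write $f=f_\delta$ and $K=\log M_\delta$. For $\vartheta<1/\delta_1$, the tilted density $e^{\vartheta y-K(\vartheta)}f(y)$ is that of $\sum_i(\tilde\delta_iE_i-\delta_i)$, where
$$\tilde\delta_i=\frac{\delta_i}{1-\vartheta\delta_i}.$$
Given $x\ge1$, choose $\vartheta=\vartheta(x)>0$ so that its mean is $x$. Then
\begin{equation}\label{saddle}
x=K'(\vartheta)=\sum_i(\tilde\delta_i-\delta_i)=\vartheta\sum_i\delta_i\tilde\delta_i .
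\end{equation}
Define
\begin{equation}\label{rate}
\omega^2=\sum_i\tilde\delta_i^2,\qquad \hat\delta=\frac{\tilde\delta}\omega,\qquad
I=\vartheta x-K(\vartheta)=\sum_i\big(\vartheta\tilde\delta_i-\log(1+\vartheta\tilde\delta_i)\big).
\end{equation}
With this notation,
\begin{equation}\label{tilt}
f(y)=\omega^{-1}e^{K(\vartheta)-\vartheta y}f_{\hat\delta}\Big(\frac{y-x}\omega\Big).
\end{equation}

\begin{lem}\label{tail}
For finite $\delta$ and $x\ge1$,
$$\tfrac12\le\vartheta\le x\le\vartheta\omega,\qquad 1\le\omega\le1+x,\qquad \tfrac12\vartheta x\le I\le\vartheta x\le(\vartheta\omega)^2 .$$
For each fixed $k$, the following hold uniformly in $\delta$.
\begin{itemize}
\item[(1).] $f(x)\asymp e^{-I}/\omega$ and $|f^{(k)}(x)|\le C_ke^{-x/5}$.
\item[(2).] $f^{(k)}(x)\sim(-\vartheta)^kf(x)$ as $x\to\infty$.
\item[(3).] $(\log f)^{(k)}(y)=O(\omega^{-k})$ for $k\ge2$ and $|y-x|\le\omega/4$.
\end{itemize}
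\end{lem}

\begin{proof}
Since $\tilde\delta_i\ge\delta_i$, \eqref{saddle} gives $\vartheta\le x\le\vartheta\omega^2$ and $\omega\ge1$. The Cauchy--Schwarz inequality gives $x\le\vartheta\omega$. If $\vartheta<1/2$, then $\tilde\delta_i\le2\delta_i$ and $x<1$, which is excluded. The triangle inequality in $\ell^2$ gives $\omega\le1+\sum(\tilde\delta_i-\delta_i)=1+x$. As $K'$ is convex and $K'(0)=0$, we have $0\le K(\vartheta)\le\vartheta x/2$.

By Lemma \ref{compact}, the derivatives of $\log f_{\hat\delta}$ are uniformly bounded on $[-\frac14,\frac14]$. Statements (1)--(3) follow by differentiating \eqref{tilt}, since $I\ge x/4$ and $\vartheta\le x\le\vartheta\omega$.
\end{proof}

From here on, $\delta$ lists the eigenvalues of $\sqrt s\,\Sigma$ and $\sqrt s\,\Sigma'$ together, in decreasing order and followed by zeros. This sequence is finite. For $\operatorname{Re}y>0$ and $x>0$, set
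$$H(y)=\int_0^\infty e^{-uy-K(-u)}\,du,\qquad T(x)=\sqrt s\int_x^\infty f(y)H(y)\,dy .$$
For $u\ge0$ we have $\max(0,\frac{u^2}2-\frac{u^3}3)\le K(-u)\le\frac{u^2}2$. So $e^{-K(-u)}=1-u^2/2+O(u^3)$, uniformly in $\delta$ and $u\ge0$. It follows that
\begin{equation}\label{H}
\log H(y)=-\log y-y^{-2}+O(|y|^{-3}),\qquad |y|\to\infty,\quad |\arg y|\le\pi/3 .
\end{equation}
By Cauchy's estimates, this expansion may be differentiated on the real axis.

The next lemma removes the dependence between the $Y_j$, at a cost that is a power of $s$.

\begin{lem}\label{poisson}
Let $\xi=2\sqrt s\,(R_n-1)$ and $h=s^{-1/7}$. For all large $s$, uniformly in $n,v,A,B$,
\begin{equation}\label{sandwich}
e^{-T(x-h)}-h\le\PP(\xi\le x)\le e^{-T(x+h)}+h\qquad(x\ge2),
\end{equation}
and $\int_{\log^2s}^\infty\PP(|\xi|>x)\,dx\le1/s$.
\end{lem}

\begin{proof}
By Lemma \ref{qr}, we may take $\xi=\max_j\xi_j$, where $\xi_j=2\sqrt s(\sqrt{Y_j}-1)$. Let $J=\lceil\sqrt s\log^2s\rceil$, which is at most $s\le n$. The moment bound in Lemma \ref{qr} gives
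\begin{equation}\label{far}
\PP\Big(\max_{j>J}\xi_j>x\Big)\le\sum_{j>J}\Big(1+\frac x{\sqrt s}\Big)^{-j}=\frac{\sqrt s}x\Big(1+\frac x{\sqrt s}\Big)^{-J}.
\end{equation}
For $x\ge1$, the right side and its integral over $[1,\infty)$ are smaller than any power of $1/s$.

We also use the following bound for a Hermitian matrix $X$ and a standard complex Gaussian vector $g$:
\begin{equation}\label{conc}
\PP\big(|g^*Xg-\tr X|>t\|X\|_2\big)\le3e^{-t/2}.
\end{equation}
It is Chernoff's inequality combined with $-\log(1-y)-y\le y^2$ for $|y|\le\frac12$.

Since $\sqrt{Y_j}$ lies between $Q_j$ and $Q_j'$, \eqref{conc} gives $\PP(\xi_j>x)\le6e^{-x/4}$ for each $j$, and $\PP(\xi_1<-x)\le6e^{-x/4}$. Together with \eqref{far}, this proves the last assertion. We prove \eqref{sandwich} in two steps.

\smallskip
\emph{Step 1: coupling with independent variables.} Let $D_j=\Sigma(\Id+j\Sigma)^{-1}$ and $\Delta_j=\Sigma_j-D_j$. Define the martingale
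$$\mathcal M_j=\sum_{i\le j}\Sigma_{i-1}(g_ig_i^*-\Id)\Sigma_{i-1}.$$
The Hilbert--Schmidt norm and the trace of each increment have second moments at most $2s^{-2}$. By Doob's inequality, outside an event of probability $\lesssim s^{-1/6}$,
\begin{equation}\label{doob}
\|\mathcal M_j\|_2+|\tr\mathcal M_j|\le s^{-2/3}\qquad(j\le J).
\end{equation}
Apply \eqref{conc} conditionally, with $t=4\log s$ and $g=g_j$, to $X=\Sigma_{j-1}$, $\Sigma_{j-1}^2$ and $\Delta_{j-1}$ for all $j\le J$. This discards a further event of probability $O(Js^{-2})$.

On the remaining event, $|Q_j-\tr\Sigma_{j-1}|\lesssim s^{-1/2}$ and $|\Sigma_{j-1}g_j|^2\lesssim s^{-1}$. As long as $\tr\Sigma_{j-1}\ge3/4$, we have $Q_j\ge1/2$, so by \eqref{chain} the trace decreases by $\lesssim s^{-1}$ at step $j$. By induction, $|Q_j-1|\lesssim s^{-1/2}$ for all $j\le J$.

Since $D_j=D_{j-1}-D_{j-1}^2+D_{j-1}^2D_j$, the recursion \eqref{chain} becomes
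\begin{equation}\label{rec}
\Delta_j+\mathcal M_j=\Delta_{j-1}+\mathcal M_{j-1}-\mathcal L_j\Delta_{j-1}+e_j .
\end{equation}
Here
$$\mathcal L_jX=\tfrac12\big((\Sigma_{j-1}+D_{j-1})X+X(\Sigma_{j-1}+D_{j-1})\big),$$
$$e_j=(1-Q_j^{-1})\Sigma_{j-1}g_jg_j^*\Sigma_{j-1}-D_{j-1}^2D_j .$$
The trace norm of $e_j$ is $\lesssim s^{-3/2}$. For the Hilbert--Schmidt inner product, $\mathcal L_j$ is self-adjoint with spectrum in $[0,2s^{-1/2}]$. So $1-\mathcal L_j$ is a contraction, and \eqref{rec} gives
$$\|\Delta_j+\mathcal M_j\|_2\le\|\Delta_{j-1}+\mathcal M_{j-1}\|_2+2s^{-1/2}\|\mathcal M_{j-1}\|_2+\|e_j\|_2 .$$
Summing and using \eqref{doob}, we get $\|\Delta_j\|_2\lesssim s^{-2/3}$ for $j\le J$. Next take traces in \eqref{rec} and use $|\tr\mathcal L_jX|\le2s^{-1/2}\|X\|_2$. This gives $|\tr\Delta_j|\lesssim s^{-2/3}$. Consequently $|Q_j-g_j^*D_{j-1}g_j|\lesssim s^{-2/3}$.

The same estimates hold for the primed variables. Expanding $\sqrt{Q_jQ_j'}$, we conclude that, outside an event of probability $\lesssim s^{-1/6}$,
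\begin{equation}\label{couple}
\max_{0\le j<J}|\xi_{j+1}-Z_j|\lesssim s^{-1/6},\qquad
Z_j=\sqrt s\,\big(g_{j+1}^*D_jg_{j+1}+g_{j+1}'^*D_j'g_{j+1}'-2\big).
\end{equation}
The $Z_j$ are independent. With $u=j/\sqrt s$, the variable $Z_j$ has the law of $\sum_i\big(\frac{\delta_i}{1+u\delta_i}E_i-\delta_i\big)$, whose density is $e^{-uy-K(-u)}f(y)$.

\smallskip
\emph{Step 2: the independent maximum.} Fix $x\ge1$ and let $q(u)=\int_x^\infty e^{-uy-K(-u)}f(y)\,dy$. By the representation just given, $q$ is decreasing. Also $q(u)\le e^{-u}$ and $T(x)=\sqrt s\int_0^\infty q(u)\,du$. Hence the sum $S=\sum_{j<J}q(j/\sqrt s)$ satisfies
$$|S-T(x)|\le q(0)+\sqrt s\,e^{-\log^2s}.$$
By \eqref{conc}, $\int_{4\log s}^\infty f\le3s^{-2}$. As $H$ is decreasing, $T(x)\ge\sqrt s\,H(4\log s)\,(q(0)-3s^{-2})$. So $q(0)\lesssim(1+T(x))s^{-1/2}$ by \eqref{H}. Telescoping gives
$$0\le e^{-S}-\prod_{j<J}\big(1-q(j/\sqrt s)\big)\le2q(0)Se^{-S}.$$
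Therefore $|\PP(\max_{j<J}Z_j\le x)-e^{-T(x)}|\lesssim s^{-1/2}$, uniformly in $x\ge1$. With \eqref{far} and \eqref{couple}, this proves \eqref{sandwich}.
\end{proof}

Now suppose that $s\to\infty$. By Lemma \ref{compact} and the bound $K(-u)\le u^2/2$, we have $T(y)\ge c(y)\sqrt s$ for each fixed $y>0$, with $c(y)>0$. So for large $n$ the equation $T(x)=1$ has a unique solution, and this solution tends to infinity. \emph{For the rest of the paper, $x$ denotes this solution, and $\vartheta,\tilde\delta,\omega,\hat\delta,I$ are evaluated at it.} Put
$$\psi=\log(\sqrt s\,fH),\qquad \theta=-\psi'(x),\qquad c_k=\frac{\psi^{(k)}(x)}{k!\,\theta^k},\qquad \varepsilon=\sum_{k=2}^{10}|c_k| ,$$
and define the polynomials
$$P(y)=\sum_{k=2}^{10}c_ky^k,\qquad \widetilde P(y)=\int_0^\infty e^{-t}\big(P(y+t)-P(t)\big)\,dt .$$
The following expansion is in the spirit of second-order extreme value theory \cite{dHR}. We carry it to high order because the leading terms may cancel.

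\begin{lem}\label{transfer}
If $s\to\infty$, then
\begin{equation}\label{orders}
I\sim L,\qquad \theta\sim\vartheta=O(\sqrt L),\qquad \theta x\asymp L,\qquad c_k=O(L^{-k/2})\quad(k\ge2).
\end{equation}
Moreover, for $p\in\{1,\infty\}$,
\begin{equation}\label{dp}
d_p=\min_{a,b\in\mathbb R}\big\|\Lambda'(y)\big(\widetilde P(y)-ay-b\big)\big\|_p+o(\varepsilon+L^{-5}),
\end{equation}
and the minimum is $\asymp\varepsilon$.
\end{lem}

\begin{proof}
By Lemma \ref{tail} and \eqref{H}, $\psi'(y)\sim-\vartheta(y)$ as $y\to\infty$. Since $\vartheta(\cdot)$ increases, $\theta\sim\vartheta$ and $\psi'\le-\theta/2$ on $[x,\infty)$. Also $\psi^{(k)}(y)=O(\omega^{-k})$ for $k\ge2$ and $|y-x|\le\omega/4$. As $\vartheta\omega\to\infty$, these facts give
$$1=T(x)\asymp\frac{e^{\psi(x)}}\vartheta\asymp\frac{e^{L-I}}{\vartheta\omega x}.$$
Thus $L=I+O(\log x)$, while $I\ge x/4$. So $I\sim L$. The rest of \eqref{orders} follows from the inequalities in Lemma \ref{tail}.

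Let $\ell=10\log L$ and $r=\ell^{40}(\varepsilon^2+L^{-11/2})$. Then $\ell r=o(\varepsilon+L^{-5})$. Taylor's formula gives
$$e^{\psi(x+y/\theta)}=e^{\psi(x)-y}\big(1+P(y)+O(r)\big),\qquad |y|\le3\ell .$$
Integrate this from $y$ to $3\ell$, bound the remaining integral using $\psi'\le-\theta/2$, and divide by $T(x)=1$. The result is
$$T(x+y/\theta)=\exp\big(-y+\widetilde P(y)+O(r)\big),\qquad |y|\le2\ell .$$
Let $F(y)=\PP(\xi\le x+y/\theta)$. By \eqref{sandwich}, for $|y|\le\ell$,
$$F(y)=\Lambda\big(y-\widetilde P(y)+O(r)\big)+O(s^{-1/7})=\Lambda(y)-\Lambda'(y)\widetilde P(y)+O(r).$$
The middle expression also shows that $F(-\ell)+1-F(\ell)=O(L^{-10})$. Hence $|F-\Lambda|=O(L^{-10})$ for $|y|\ge\ell$, and the range $\ell\le|y|\le L^3$ contributes $O(L^{-7})$ to the $L^1$ norm. For $|y|>L^3$ we have $|x+y/\theta|>\log^2s$, so the last assertion of Lemma \ref{poisson} applies. Altogether,
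$$\|F-\Lambda+\Lambda'\widetilde P\|_p=o(\varepsilon+L^{-5}).$$

Every affine normalization of $R_n$ has a distribution function of the form $F(y+ay+b)$. If $a,b\to0$, then in $L^p$,
\begin{equation}\label{affine}
F(y+ay+b)-\Lambda(y)=\Lambda'(y)\big(ay+b-\widetilde P(y)\big)+o(\varepsilon+L^{-5}+|a|+|b|).
\end{equation}
The map $P\mapsto\widetilde P$ preserves degrees and leading coefficients, and all norms on polynomials of degree at most $10$ are equivalent. So the minimum in \eqref{dp} is $\asymp\varepsilon$, and it is attained at some $a,b=O(\varepsilon)$. This gives the upper bound in \eqref{dp}.

Conversely, take $a,b$ for which the left side of \eqref{affine} has norm at most $d_p+L^{-6}$. Both $F(y+ay+b)$ and $F(y)$ converge weakly to $\Lambda$. The convergence of types theorem \cite[Proposition 0.2]{Resnick} gives $a,b\to0$. Then \eqref{affine} forces $|a|+|b|=O(\varepsilon+L^{-5})$, and the lower bound in \eqref{dp} follows.
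\end{proof}

We record two consequences of \eqref{dp}. First,
\begin{equation}\label{quad}
d_p=\kappa_{2,p}|c_2|+O\Big(\sum_{k=3}^{10}|c_k|\Big)+o(\varepsilon+L^{-5}).
\end{equation}
Second, if $c_2,c_3=O(L^{-5})$ and $c_k=o(L^{-5})$ for $4\le k\le10$, then
\begin{equation}\label{cubic}
d_p=\min_{a,b}\big\|\Lambda'(y)\big(c_3y^3+(c_2+3c_3)y^2-ay-b\big)\big\|_p+o(L^{-5}).
\end{equation}
The minimum in \eqref{cubic} is at least $\kappa_{3,p}|c_3|$.

\section{Proof of Theorem \ref{main}: the criterion and the upper bound}

\subsection{Estimate on $d_p$ when $s$ is bounded}
Suppose that $s\le s_0$ along a subsequence. By Lemma \ref{qr},
$$\PP(R_n^2>1+t)\le\sum_{j\ge1}(1+t)^{-j}=1/t,$$
so $(R_n)$ is tight.

One of $\Sigma,\Sigma'$, say $\Sigma$, satisfies $\tr\Sigma^2\ge1/(2s_0)$. It therefore has an eigenvalue at least $1/(2s_0)$. Since $\EE Q_1'=1$ and $\EE Q_1'^2\le2$, the Paley--Zygmund inequality gives $\PP(Q_1'>1/2)\ge1/8$. Hence
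$$\PP(R_n^2>t)\ge\PP(Q_1Q_1'>t)\ge\tfrac18e^{-4s_0t}.$$

So a further subsequence of $R_n$ converges to a nondegenerate law on $[0,\infty)$. If $d_p\to0$, the convergence of types theorem would make this law an affine image of $\Lambda$, whose support is $\mathbb R$. Thus $d_p\to0$ implies $s\to\infty$.

\subsection{Estimate on $d_p$ when $s$ tends to infinity}
By \eqref{orders} and \eqref{quad}, it is enough to prove that $\limsup L|c_2|\le1/4$. We may pass to a subsequence along which $\hat\delta\to\alpha\in\mathcal S$. By \eqref{tilt} and Lemma \ref{compact},
$$-\omega^2(\log f)''(x)\to\phi:=-(\log f_\alpha)''(0)\ge0 .$$
Write $\gamma=\gamma(\alpha)$. If $\gamma>0$, then $Z_\alpha$ has an independent Gaussian summand of variance $\gamma$, so $e^{y^2/(2\gamma)}f_\alpha(y)$ is log-convex. Thus $\gamma\phi\le1$ in all cases.

For fixed $m$, \eqref{rate} gives
$$I\le m\vartheta\omega+\tfrac12(\vartheta\omega)^2\Big(1-\sum_{i\le m}\hat\delta_i^2\Big).$$
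Since $\vartheta\omega\to\infty$ and $m$ is arbitrary, $\limsup I/(\vartheta\omega)^2\le\gamma/2$. By \eqref{H}, the factor $H$ contributes $O((\theta x)^{-2})=O(L^{-2})$ to $c_2$. Using $I\sim L$ and $\theta\sim\vartheta$, we obtain
$$\limsup L|c_2|\le\frac\gamma2\cdot\frac\phi2\le\frac14 .$$
This proves the upper bound, and with it that $s\to\infty$ implies $d_p\to0$.

\section{Proof of Theorem \ref{main}: the lower bound}

Throughout this section $s\to\infty$. For the nonzero entries of $\delta$, write $\lambda_i=1/\delta_i$, so that $1\le\lambda_1\le\lambda_2\le\cdots$ and $\tilde\delta_i=1/(\lambda_i-\vartheta)$. Put
$$\lambda=\frac{\lambda_1+\lambda_2}2,\qquad \rho=\frac{\lambda_2-\lambda_1}2 .$$
When $\lambda<\lambda_3$, put also
$$\mu=\sum_{i\ge3}\Big(\frac1{\lambda_i-\lambda}-\delta_i\Big)-\delta_1-\delta_2 .$$
In terms of the numbers $r_i=\lambda\delta_i$,
\begin{equation}\label{mu}
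\lambda\mu=\sum_{i\ge3}\frac{r_i^2}{1-r_i}-r_1-r_2,\qquad \lambda^2=\sum_{i\ge1}r_i^2 .
\end{equation}

The proof rests on two lemmas. The first says that fast convergence forces the two largest entries of $\delta$ to be nearly equal and separated from the others. The second computes the $c_k$ in that situation.

\begin{lem}\label{rigid}
If $L^kc_k\to0$ for $k=2,3,4$, then
\begin{equation}\label{regime}
\rho x\to0,\qquad \lambda<\lambda_3\ \text{ for large } n,\qquad \mu=o(x).
\end{equation}
\end{lem}

\begin{lem}\label{twopole}
Assume \eqref{regime}, and let $\eta=\rho^2x^2+|\mu|/x+x^{-2}$. Then $\lambda x\sim L$, $c_k=O(\eta L^{-k})$ for each $k\ge2$, and
$$L^2c_2=\frac{\rho^2x^2}6-\frac\mu x-\frac3{x^2}+o(\eta),\qquad L^3c_3=\frac\mu x+\frac4{x^2}+o(\eta).$$
\end{lem}

We first deduce the lower bound. It suffices to consider a subsequence along which $L^5d_p$ is bounded. Lemma \ref{transfer} then gives $\varepsilon=O(L^{-5})$, so both lemmas apply. Adding the two expansions, we get
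\begin{equation}\label{sum}
L^2c_2+L^3c_3=\frac{\rho^2x^2}6+\frac1{x^2}+o(\eta).
\end{equation}
The left side is $O(L^{-2})$, so $\rho^2x^2+x^{-2}=O(L^{-2})+o(\eta)$. The expansion of $c_3$ gives the same bound for $|\mu|/x$. Hence $\eta=O(L^{-2})$.

It follows that $x\asymp L$, $\lambda\asymp1$, $\mu\to0$, and $c_k=O(L^{-6})$ for $k\ge4$. Since $L^2c_2=O(L^{-3})$ and $\lambda x\sim L$, \eqref{sum} now yields
\begin{equation}\label{c3}
L^5c_3\ge\lambda^2-o(1).
\end{equation}

It remains to bound $\lambda$. Since $\rho\to0$, we have $r_1,r_2\to1$. So \eqref{mu} gives $\sum_{i\ge3}r_i^2/(1-r_i)\to2$. In particular $r_3^2/(1-r_3)\le2+o(1)$, that is, $r_3\le\sqrt3-1+o(1)$. Therefore
$$\lambda^2\ge r_1^2+r_2^2+(1-r_3)\sum_{i\ge3}\frac{r_i^2}{1-r_i}\ge2+2(2-\sqrt3)-o(1)=6-2\sqrt3-o(1).$$
By \eqref{cubic} and \eqref{c3}, $L^5d_p\ge(6-2\sqrt3)\kappa_{3,p}-o(1)$. As $\log s=2L$, this is the required bound.

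We turn to the proofs of the two lemmas. Lemma \ref{rigid} needs the following uniqueness statement. Its second part uses the zero counting that underlies the variation diminishing property of P\'olya frequency functions \cite{Schoenberg,Karlin}. We write $\partial=d/dy$.

\begin{lem}\label{zeros}
Let $\alpha\in\mathcal S$.
\begin{itemize}
\item[(1).] If $(\log f_\alpha)''(0)=0$, then $\alpha=(1,0,0,\dots)$.
\item[(2).] Suppose that $Z_\alpha$ is bounded below and that, for some real $\beta$, the function $(\partial+\beta)^2f_\alpha$ vanishes at $0$ to order at least three. Then $\gamma(\alpha)=0$ and $\alpha_3=0$.
\end{itemize}
\end{lem}

\begin{proof}
(1). If $\alpha_1=0$, then $f_\alpha$ is Gaussian and the hypothesis fails. Suppose that $0<\alpha_1<1$. Splitting off the summand $\alpha_1E_1$ gives
$$f_\alpha(y)=e^{-y/\alpha_1}\int_{-\infty}^yu(t)\,dt,$$
where $u$ is log-concave, and is positive and smooth near $0$. With $b=u'(0)/u(0)$, the hypothesis reads $b\int_{-\infty}^0u=u(0)$. Log-concavity gives $u(t)\le u(0)e^{bt}$, so equality must hold for almost all $t<0$. Then $f_\alpha$ is an exponential function on $(-\infty,0)$. This contradicts the bound $M_\alpha(-z)\le e^{z^2/2}$, valid for all $z>0$.

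(2). Since $Z_\alpha$ is bounded below, $\gamma(\alpha)=0$ and $y_0=-\sum\alpha_i$ is finite. Thus $Z_\alpha=y_0+\sum\alpha_iE_i$.

Consider first the density $F$ of $y_0$ plus a sum of $m\ge3$ independent exponential variables with arbitrary positive means. On $(y_0,\infty)$ it solves a linear differential equation of order $m$ with constant coefficients and real characteristic roots. This solution vanishes to order exactly $m-1$ at $y_0$. So $(\partial+\beta)^2F$ is a nonzero solution that vanishes to order $m-3$ there. By Rolle's theorem, a nonzero solution has at most $m-1$ real zeros, counted with multiplicity. Hence
\begin{equation}\label{two}
(\partial+\beta)^2F\ \text{ has at most two zeros in }(y_0,\infty),\text{ counted with multiplicity.}
\end{equation}
This excludes finite $\alpha$ with $\alpha_3>0$.

Suppose now that all $\alpha_i$ are positive. Then $f_\alpha$ is smooth on $\mathbb R$ and vanishes on $(-\infty,y_0]$. Put $h_0=(\partial+\beta)^2f_\alpha$ and $h_k=(1+\alpha_k\partial)h_{k-1}$. The function $h_0$ is not identically zero on $(y_0,0)$, since otherwise $f_\alpha(0)=0$. Each of $h_0,h_1,h_2$ vanishes at both $y_0$ and $0$.

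Let $k\le3$, and suppose that $h_{k-1}$ takes nonzero values of alternating sign at $k$ points of $(y_0,0)$. The mean value theorem, applied to $e^{y/\alpha_k}h_{k-1}(y)$, shows that $h_k$ does so at $k+1$ points. So $h_3$ alternates in sign at four points.

However, $h_3=(\partial+\beta)^2F_\infty$, where $F_m$ denotes the density of $y_0+\sum_{4\le i\le m}\alpha_iE_i$. By Fourier inversion, $F_m\to F_\infty$ uniformly, together with two derivatives. For large $m$, this contradicts \eqref{two}.
\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{rigid}]
Since $\theta x\asymp L$, the hypothesis and \eqref{H} give
\begin{equation}\label{jets}
x^k(\log f)^{(k)}(x)\to(-1)^{k-1}(k-1)!,\qquad k=2,3,4 .
\end{equation}
It is enough to argue along subsequences for which $\hat\delta\to\alpha\in\mathcal S$ and $\omega/x\to\omega_0\in[0,1]$. By \eqref{tilt} and Lemma \ref{compact},
\begin{equation}\label{limjets}
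(\log f_\alpha)^{(k)}(0)=(-1)^{k-1}(k-1)!\,\omega_0^k,\qquad k=2,3,4 .
\end{equation}

\smallskip
\emph{The case $\omega_0=0$ is impossible.} In this case Lemma \ref{zeros}(1) gives $\tilde\delta_1\sim\omega$ and $\sum_{i\ge2}\tilde\delta_i^2=o(\omega^2)$. In particular $\lambda_1<\lambda_2$. Splitting off $\delta_1E_1$ and tilting the other summands by $\lambda_1$, we get
\begin{equation}\label{onepole}
f(y)=Ce^{-\lambda_1y}U(y),\qquad U(y)=\PP(V\le y),\qquad V=\sum_{i\ge2}\frac{E_i}{\lambda_i-\lambda_1}-\sum_{i\ge1}\delta_i ,
\end{equation}
where $C$ does not depend on $y$. We have $1/(\lambda_i-\lambda_1)=\tilde\delta_i/(1-\tilde\delta_i/\tilde\delta_1)$. So the standard deviation $\sigma$ of $V$ is $o(\omega)$. By \eqref{saddle},
$$x-\EE V=\tilde\delta_1-\sum_{i\ge2}\frac{\tilde\delta_i^2}{\tilde\delta_1-\tilde\delta_i}\sim\omega .$$
Thus $(x-\EE V)/\sigma\to\infty$ and $U(x)\to1$.

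Apply Lemma \ref{tail} to $(V-\EE V)/\sigma$. For the density $u=U'$, it provides a number $b\ge1/(2\sigma)$ such that
$$u'(x)\sim-bu(x),\qquad u''(x)\sim b^2u(x),\qquad u(x)=o(b).$$
Hence $(\log f)''(x)\sim-bu(x)$ and $(\log f)'''(x)\sim b^2u(x)$. Comparing with \eqref{jets}, we get $bx\to2$. This is impossible, because $bx\ge x/(2\sigma)\to\infty$.

\smallskip
\emph{The case $\omega_0>0$.} Since $\tilde\delta_i\ge\delta_i$,
$$Z_{\hat\delta}=\frac{\sum_i(\tilde\delta_iE_i-\delta_i)-x}\omega\ge\frac{Z_\delta-x}\omega .$$
The right side tends to $-1/\omega_0$ in probability, so $Z_\alpha$ is bounded below.

By \eqref{limjets}, $f_\alpha(y)=C(1+\omega_0y)e^{-\beta y}+O(y^5)$ near $0$, for some $C$ and $\beta$. Therefore $(\partial+\beta)^2f_\alpha=O(y^3)$. Lemma \ref{zeros}(2) gives $\alpha_3=0$ and $\alpha_1^2+\alpha_2^2=1$. Also $\alpha_2>0$, because $(\log f_\alpha)''(0)\ne0$.

Let $\rho_0=\frac12(\alpha_2^{-1}-\alpha_1^{-1})$. The explicit density of a sum of two exponential variables gives
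$$\big(-(\log f_\alpha)''(y)\big)^{-1/2}=\frac{\sinh\big(\rho_0(y+\alpha_1+\alpha_2)\big)}{\rho_0},$$
where the right side is read as $y+\alpha_1+\alpha_2$ if $\rho_0=0$. By \eqref{limjets}, the left side has value $1/\omega_0$ and derivative $1$ at $y=0$. The derivative forces $\rho_0=0$. So $\alpha_1=\alpha_2=1/\sqrt2$, and the value then gives $\omega_0=1/\sqrt2$.

We have shown that
$$\tilde\delta_1\sim\tilde\delta_2\sim x/2,\qquad \sum_{i\ge3}\tilde\delta_i^2=o(x^2).$$
Hence $2\rho=1/\tilde\delta_2-1/\tilde\delta_1=o(1/x)$ and $\lambda-\vartheta\sim2/x$, whereas $(\lambda_3-\vartheta)x\to\infty$. In particular $\lambda<\lambda_3$. Finally,
$$\sum_{i\ge3}\Big(\frac1{\lambda_i-\lambda}-\tilde\delta_i\Big)=\sum_{i\ge3}\frac{(\lambda-\vartheta)\tilde\delta_i^2}{1-(\lambda-\vartheta)\tilde\delta_i}=o(x),$$
and $\sum_{i\ge3}(\tilde\delta_i-\delta_i)=o(x)$ by \eqref{saddle}. So $\mu=o(x)$.
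\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{twopole}]
Let $S(t)=\sinh(\rho t)/\rho$, with $S(t)=t$ if $\rho=0$. The density of $\delta_1E_1+\delta_2E_2$ is $\lambda_1\lambda_2e^{-\lambda t}S(t)$ on $t>0$. Tilting the other summands by $\lambda$, and using that $S$ is odd, we get
$$f(y)=Ce^{-\lambda y}\big(\EE S(y-V)+\mathcal E(y)\big),$$
where
$$V=\sum_{i\ge3}\frac{E_i}{\lambda_i-\lambda}-\sum_{i\ge1}\delta_i,\qquad \mathcal E(y)=\EE\big[S(V-y)1_{\{V>y\}}\big].$$
The variable $V$ has mean $\mu$. By the triangle inequality in $\ell^2$, its standard deviation satisfies $\sigma\le3+|\mu|$. Thus $\sigma=o(x)$, $\rho\sigma\to0$ and $(\sigma/x)^3=o(\eta)$.

For the main term, $\EE S(y-V)=C'S(y-\mu')$, where $C'=(\EE e^{\rho V}\,\EE e^{-\rho V})^{1/2}\ge1$ and
$$\mu'=\frac1{2\rho}\log\frac{\EE e^{\rho V}}{\EE e^{-\rho V}}=\mu+O(\rho^2\sigma^3).$$
If $\rho=0$, then $\mu'=\mu$. In both cases $(\mu'-\mu)/x=o(\eta)$. So, uniformly on the complex disc $|y-x|\le x/2$,
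\begin{equation}\label{logS}
\log S(y-\mu')=\log y-\frac\mu y+\frac{\rho^2y^2}6+o(\eta).
\end{equation}

For the error term, let $u$ be the density of $V$. Lemma \ref{tail}(1) gives
$$|u^{(k)}(y)|\le C_k\sigma^{-k-1}e^{-(y-\mu)/(5\sigma)},\qquad y\ge\mu+\sigma .$$
Since $0\le S(t)\le te^{\rho t}$ for $t\ge0$, we obtain, for each $k\ge0$,
$$\mathcal E^{(k)}(x)=\int_0^\infty S(t)u^{(k)}(x+t)\,dt=O\big(\sigma^{1-k}e^{-x/(6\sigma)}\big)=o(\eta x^{1-k}).$$
The $j$-th derivative of $1/S(y-\mu')$ at $x$ is $O(x^{-1-j})$. So $\mathcal E$ changes $(\log f)^{(k)}(x)$ by only $o(\eta x^{-k})$.

Now add \eqref{H} and \eqref{logS}. The terms $\log y$ cancel, and Cauchy's estimates give, for $k\ge1$,
\begin{equation}\label{psik}
\psi^{(k)}(x)=\partial^k\Big(-\lambda y+\frac{\rho^2y^2}6-\frac\mu y-\frac1{y^2}\Big)\Big|_{y=x}+o(\eta x^{-k}).
\end{equation}
The case $k=1$ shows that $\theta\sim\lambda$.

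Since $-\log(1-t)-t\le t^2/(1-t)$ for $0\le t<1$, and $\vartheta<\lambda$, we have
\begin{equation}\label{K}
K(\vartheta)\le\sum_{i\le2}\log(1+\vartheta\tilde\delta_i)+\vartheta\sum_{i\ge3}(\tilde\delta_i-\delta_i)\le O(\log L)+\vartheta(|\mu|+2)=o(L).
\end{equation}
Therefore $\lambda x\sim\theta x\sim I\sim L$. The remaining assertions follow from \eqref{psik} with $k\ge2$.
\end{proof}

\section{Proof of Theorem \ref{main2}}

In case (1), $s=s_n$ and $\delta_1\le n^{-1/2}$. By \eqref{orders}, $\vartheta\delta_1\to0$. Hence $\omega\to1$, $\hat\delta\to0$ and $I\sim\vartheta^2/2$. The density attached to the zero sequence is Gaussian, so $\psi''(x)\to-1$. Thus
$$c_2\sim-\frac1{2\vartheta^2}\sim-\frac1{4L},$$
while $c_k=O(L^{-3/2})$ for $k\ge3$. Now \eqref{quad} gives (1).

In the other cases $\tr A^2\sim n+v$. The one, two or three large eigenvalues of $\Sigma$ are of order $n^{-1/2}\log n$. The squares of all remaining eigenvalues of $\Sigma$ and $\Sigma'$ sum to $O(1/n)$. So $s\asymp n/\log^2n$ and $2L\sim\log n\sim\log s_n$. The large entries of $\delta$ are of order one, and the squares of the remaining entries sum to $O(L^{-2})$.

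In case (2), we use \eqref{onepole}. Here $\EE V\to-1$, and $V$ has standard deviation $\sigma\to0$. By Lemma \ref{tail}(1), for $k\ge1$,
$$(\log U)^{(k)}(x)=O\big(\sigma^{-k}e^{-x/(5\sigma)}\big)=o(x^{-k}).$$
With \eqref{H}, this gives $\psi''(x)\sim x^{-2}$ and $\psi^{(k)}(x)=O(x^{-k})$ for $k\ge3$. As in \eqref{K},
$$K(\vartheta)\le\log(1+\vartheta\tilde\delta_1)+\vartheta\sum_{i\ge2}(\tilde\delta_i-\delta_i)=O(\log L),$$
so $\theta x\sim L$. Hence $c_2\sim1/(2L^2)$ and $c_k=O(L^{-k})$. Then \eqref{quad} gives (2).

In the last three cases $A^2=\diag(w,w,tw,1,\dots,1)$, where $t=1/w$ in case (3) and $t\to t_*$ in cases (4) and (5). We have $\rho=0$, $r_1=r_2=1$ and $\lambda<\lambda_3$. By \eqref{mu},
\begin{equation}\label{ex}
\lambda\mu=\frac{t^2}{1-t}-2+O(L^{-2}),\qquad \lambda^2=2+t^2+O(L^{-2}).
\end{equation}
In particular \eqref{regime} holds. Since $\lambda x\sim L$, Lemma \ref{twopole} reads
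\begin{equation}\label{exc}
c_2=-\frac{\lambda\mu}{L^3}-\frac{3\lambda^2}{L^4}+o(\eta L^{-2}),\qquad
c_3=\frac{\lambda\mu}{L^4}+\frac{4\lambda^2}{L^5}+o(\eta L^{-3}),
\end{equation}
with $\eta\asymp|\mu|/L+L^{-2}$ and $c_k=O(\eta L^{-k})$.

In case (3), $\lambda\mu\to-2$. So $c_2\sim2/L^3$, and $c_k=O(L^{-4})$ for $k\ge3$.

In case (4), $t_*^2=2(1-t_*)$ gives $\lambda\mu=O(L^{-2})$, and $\lambda^2\to6-2\sqrt3$. So $c_2\sim-3(6-2\sqrt3)/L^4$, and $c_k=O(L^{-5})$ for $k\ge3$. Both (3) and (4) now follow from \eqref{quad}.

For case (5), let $t=t_*-2z/\log n$ with $z\in[0,1]$. The derivative of $t^2/(1-t)$ at $t_*$ is $6+4\sqrt3$. By \eqref{ex} and \eqref{exc},
$$\begin{aligned}
L^4c_2&=(6+4\sqrt3)z-3(6-2\sqrt3)+o(1),\\
L^5c_3&=-(6+4\sqrt3)z+4(6-2\sqrt3)+o(1),
\end{aligned}$$
and $c_k=O(L^{-6})$ for $k\ge4$. These estimates hold along every sequence $z=z_n\in[0,1]$, hence uniformly in $z$.

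Let $y^3+\beta_2y^2+\beta_1y+\beta_0$ be a polynomial attaining $\kappa_{3,p}$. For fixed $n$, the function $T$ is strictly decreasing and depends continuously on $z$. So $x$, $c_2$ and $c_3$ are continuous in $z$, by Lemma \ref{compact} and the formula for $H$. For large $n$, the quantity $c_2+(3-\beta_2)c_3$ is negative at $z=0$ and positive at $z=1$. It therefore vanishes at some $z_n$, and necessarily
$$z_n\to\frac{3(6-2\sqrt3)}{6+4\sqrt3}=9\sqrt3-15 .$$
For $t_n=t_*-2z_n/\log n$ we have $L^5c_3\to6-2\sqrt3$ and $c_2+3c_3=\beta_2c_3$. The minimum in \eqref{cubic} then equals $\kappa_{3,p}c_3$. Thus $L^5d_p\to(6-2\sqrt3)\kappa_{3,p}$, which is (5). \qed

\begin{proof}[\bf Proof of Corollary \ref{cor}]
Theorem \ref{main2}(5) gives the upper bound. For the lower bound, choose $A,B$ so that $d_p(A,B)$ is within $(\log s_n)^{-6}$ of the infimum. Then $d_p(A,B)\to0$, so $s\to\infty$ by Theorem \ref{main}. The lower bound of that theorem and the inequality $s\le s_n$ complete the proof.
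\end{proof}

\end{document}
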